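\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib,fullpage,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\text{Cov}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Statistical and computational limits of high-dimensional\\ covariance estimation in parallel MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard errors in Markov chain Monte Carlo (MCMC) rest on an estimate of the $p\times p$ asymptotic covariance matrix $\Sigma$. We determine how well $\Sigma$ can be estimated in operator norm from $m\ge2$ independent stationary chains of length $n$, in any dimension $p\le N=mn$. Suppose that the chain is polynomially ergodic of order $\xi$, that all one-dimensional projections of its output have $r$ moments, and that both conditions hold with known constants free of $p$. If $\kappa=\xi(1-2/r)-1>0$, the minimax error has order
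\[
n^{-\kappa}+(p/N)^{\kappa/(\xi+1)}+(p/N)^{\xi/(2\xi+1)}.
\]
For a fixed number of chains, $N\gg p$ is therefore enough, whereas the globally-centered Bartlett estimator needs $N$ of order at least $p^{(\xi+1)/(\kappa+1)}$. Clipping eigenvalues before averaging recovers the linear sample size in polynomial time, up to logarithms. For sub-Gaussian output and polynomially growing $p$, we also find the best exponent attainable in polynomial time, with the lower bound conditional on the bipartite planted clique conjecture. This exponent can be strictly worse than the minimax exponent.
\end{abstract}

\section{Introduction}\label{sec:intro}

Parallel Markov chain Monte Carlo (MCMC) runs often track thousands of expectations at once. Their joint Monte Carlo error is described by one large matrix, which has to be estimated from the same output. This is hardest when the sampler mixes slowly, and that is also when a reliable error assessment matters most.

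Let $P$ be a Markov kernel with invariant distribution $F$ on a standard Borel space, and let $g$ take values in $\R^p$. For $s=1,\dots,m$, let $\{X_{s,t}\}_{t=1}^n$ be independent stationary chains with kernel $P$. We observe $Y_{s,t}=g(X_{s,t})$ and put $N=mn$. The asymptotic covariance of the global mean $\bar{\bar Y}$, scaled by $\sqrt N$, is
\[
\Sigma=\sum_{k=-\infty}^\infty\Upsilon(k),\qquad \Upsilon(k)=\Cov_F(Y_{1,1},Y_{1,1+k}).
\]
\cite{av} estimate $\Upsilon(k)$ by centering every chain at $\bar{\bar Y}$ and averaging the resulting sample autocovariances. Writing $\hat\Upsilon_G(k)$ for this average, their globally-centered spectral variance (G-SV) estimator with the Bartlett window is
\begin{equation}\label{eq:gsv}
\hat\Sigma_G=\sum_{|k|<b}\left(1-\frac{|k|}{b}\right)\hat\Upsilon_G(k).
\end{equation}
They prove strong consistency for fixed $p$ under polynomial ergodicity and a moment condition. They point out the lack of finite-sample results, and they leave open the estimation of $\Sigma$ for slow-mixing chains in high dimensions. That problem is our subject.

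For fixed $p$, lag window and batch means estimators are well understood \citep{parzen,andrews,fj,vfj18,gv}. \cite{mns} give finite-sample bounds for a bounded scalar function of a uniformly ergodic chain. For growing $p$, \cite{zw} control the entrywise error under functional dependence conditions. The closest work is \cite{pyz}, who study output analysis under geometric and polynomial drift with explicit dependence on dimension. They require only componentwise moments, which is less than we assume. Their method is a Gaussian approximation of the partial sums, which in their general bounds needs a run length of order at least $p^2$.

We obtain the minimax operator-norm error as a function of $m$, $n$ and $p$, up to constants. We show that G-SV can diverge in dimensions where consistent estimation is possible, and we give a fast estimator that avoids this failure. We then ask what can be achieved in polynomial time. Rare episodes of slow mixing along an unknown direction can be found by searching over all directions. We show that, in a certain range, detecting them quickly would solve the bipartite planted clique problem. For sub-Gaussian output we construct polynomial-time estimators whose exponent matches this barrier.

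\subsection{Demonstrative example}

Consider a sampler with sub-Gaussian output that occasionally stalls, and is polynomially ergodic of order $3$. Fix $m$ and let $p=N^a$ with $0<a<1$. Among $N$ draws, a stall can last about $N^{1/4}$ steps. A typical output vector has squared length of order $p$, so such a stall puts an eigenvalue of order at least $pN^{-3/4}$ into $\hat\Sigma_G$. For $a>3/4$ this diverges at every truncation point (Theorem~\ref{th:gsv}).

Nevertheless, $\Sigma$ can be estimated for every $a<1$. Ignoring arbitrarily small powers of $N$, Theorems~\ref{th:minimax}, \ref{th:poly} and~\ref{th:hard} give the best worst-case error as $N^{-e}$, where
\[
e=\tfrac37(1-a)\ \text{ for unrestricted estimators},\qquad
e=\max\left\{\tfrac25(1-a),\ \tfrac37-\tfrac a2\right\}\ \text{ in polynomial time}.
\]
Optimality of the second exponent is conditional on Assumption~\ref{ass:bpc}. It is smaller than the first for every $a\in(0,1)$.

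\section{The minimax rate}\label{sec:minimax}

Let $\|\cdot\|$ denote the Euclidean norm of a vector or the operator norm of a matrix, and let $\|\cdot\|_r$ be the $L^r$ norm. Fix $K>0$, $r\in(2,\infty]$ and $\xi$ such that
\[
\kappa:=\xi(1-2/r)-1>0,
\]
with the convention $1/\infty=0$. In particular, $\xi>1$.

\begin{ass}\label{ass:class}
For all $x$ and all $k\ge1$, $\|P^k(x,\cdot)-F\|_{TV}\le M(x)k^{-\xi}$, where $\E_FM\le K$. For all unit vectors $v$, $\|v^TY_{1,1}\|_r\le K$. When $r=\infty$, the last condition is replaced by the sub-Gaussian condition $\E\exp\{(v^TY_{1,1}/K)^2\}\le2$.
\end{ass}

Let $\cP_r$ be the class of pairs $(P,g)$ satisfying Assumption~\ref{ass:class}. An estimator is a function of $\{Y_{s,t}\}$, and it may use $\xi$, $r$ and $K$. Throughout, $m\ge2$, $p\le N$ and $T=N/p$. Positive constants $c,C$ depend only on $\xi$, $r$, $K$ and their subscripts. Define
\[
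\eps_0=n^{-\kappa}+T^{-\kappa/(\xi+1)},\qquad \eps_*=\eps_0+T^{-\xi/(2\xi+1)}.
\]
All proofs are in the appendix.

\begin{theorem}\label{th:minimax}
(a) Let $r<\infty$. There is an estimator $\hat\Sigma_*$ such that, for every $\alpha\in(0,1)$,
\[
\sup_{\cP_r}\Pr\left(\|\hat\Sigma_*-\Sigma\|>C_\alpha\eps_*\right)\le\alpha.
\]
For $r=\infty$ and each $\eta>0$, the same is true with $C_{\alpha,\eta}N^\eta$ in place of $C_\alpha$.

(b) Let $r\le\infty$. Every estimator $\hat\Sigma$ satisfies
$\sup_{\cP_r}\Pr(\|\hat\Sigma-\Sigma\|\ge c\,\eps_*)\ge1/4$.
\end{theorem}

Thus uniformly consistent estimation is possible if and only if $n\to\infty$ and $N/p\to\infty$. For $r=\infty$, this follows by applying part (a) with any large finite $r$. The G-SV estimator needs more.

\begin{theorem}\label{th:gsv}
Let $r\le\infty$ and $n\ge4N^{1/(\xi+1)}\ge8$. There is a reversible chain in $\cP_r$ such that, for every $b\in\{1,\dots,n\}$, the estimator \eqref{eq:gsv} satisfies
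\[
\Pr\left(\|\hat\Sigma_G-\Sigma\|\ge c\,pN^{-(\kappa+1)/(\xi+1)}-C\right)\ge c.
\]
\end{theorem}

For fixed $m$, G-SV therefore requires $N$ of order at least $p^{1+1/\xi}$ even when the output is sub-Gaussian.

\begin{remark}
Mixing often slows with dimension. Suppose the bound in Assumption~\ref{ass:class} is $M(x)(k/\tau)^{-\xi}$ for a known integer $\tau$. Our upper bounds use only stationarity, moments and $\beta$-mixing coefficients, so they apply to averages over blocks of $\tau$ draws. They then bound $\|\hat\Sigma-\Sigma\|/\tau$, with $n$ replaced by $\lfloor n/\tau\rfloor$ throughout.
\end{remark}

\begin{remark}
If chain $s$ starts at a point $x_s$ and is recorded after $n_0$ transitions, the failure probability in each upper bound increases by at most $n_0^{-\xi}\sum_sM(x_s)$.
\end{remark}

\section{Long-run variance estimators}\label{sec:estimators}

Our three estimators share one construction. It uses a finite $r$, and for sub-Gaussian output we take $r$ large. Like global centering, the first step uses other chains to remove the unknown mean. Set
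\[
D_{s,t}=(Y_{2s-1,t}-Y_{2s,t})/\sqrt2,\qquad s=1,\dots,m':=\lfloor m/2\rfloor.
\]
Each of these sequences has autocovariances $\Upsilon(k)$, and its law is unchanged by a change of sign.

Next, form $J$ groups. If $J\le m'$, give each group $\lfloor m'/J\rfloor$ whole sequences. Otherwise, cut each sequence into $2\lceil J/m'\rceil$ pieces of equal and maximal length, keep every second piece, and give each group one of the kept pieces. We call the sequences or pieces in a group its segments.

Given a target accuracy $\eps\ge\eps_*$, let $L$ be the largest power of two not exceeding $\eps^{-1/\kappa}/400$, and let $B=L^{\xi/r}$. The following statistic is computed either from $D_t$, with $d=p$, or from a projection $v^TD_t$, with $d=1$. Replace by zero every observation of norm above $B\sqrt d$. Let $Z_{\ell,i}\in\R^d$ be the sum over the $i$th batch of length $\ell$ in a segment, divided by $\sqrt\ell$.

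Choose a power of two $b\le L$ and sets $\cU_\ell=-\cU_\ell\subset\R^d$. Write $x\circ y=(xy^T+yx^T)/2$. Let $x\circ_\ell y$ be zero if both $x$ and $y$ lie in $\cU_\ell$, and $x\circ y$ otherwise. For each group, define
\begin{equation}\label{eq:S}
S=\ave_i\left[Z_{b,i}\circ Z_{b,i}+2Z_{b,i}\circ Z_{b,i+1}\right]
+\sum_{\ell}\ave_i\left[2Z_{\ell,i}\circ_\ell Z_{\ell,i+2}+Z_{\ell,i}\circ_\ell Z_{\ell,i+3}\right].
\end{equation}
Sums over $\ell$ always run over the powers of two with $b\le\ell<L$. The averages run over all segments in the group and all $i$ for which batches $i,\dots,i+3$ are complete. If $L$ or $b$ does not exist, or if a segment is shorter than $8L$, our estimators return $0$.

The first term of \eqref{eq:S} is a batch version of the flat-top estimator \citep{pr,lf}. The remaining terms extend its window from $b$ to $L$, using only pairs in which some batch is unusual. This use of thresholding is related to nonquadratic estimation of quadratic functionals \citep{cl}. Below, $\Lambda$ is a constant with $\|\Sigma\|\le\Lambda$ on $\cP_r$.

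\subsection{The directional estimator}

Take $\eps=\eps_*$, $J=4p$ and $d=1$. Let $b$ be the largest power of two not exceeding $\eps^{-1/\xi}/400$, and let $\cU_\ell=[-\sqrt{\ell/b},\sqrt{\ell/b}]$. Let $\mathcal V$ be a $1/4$-net of the unit sphere with at most $9^p$ points. For $v\in\mathcal V$, compute \eqref{eq:S} from $v^TD_t$ in every group, and let $\hat\sigma^2(v)$ be the median over groups. The estimator in Theorem~\ref{th:minimax} is
\[
\hat\Sigma_*\in\operatorname*{argmin}_{0\preceq A\preceq\Lambda I}\ \max_{v\in\mathcal V}|v^TAv-\hat\sigma^2(v)|.
\]
Combining directional medians in this way follows \cite{lm} and \cite{mz}. The computation is exponential in $p$.

\subsection{Clipped and screened estimators}

Define
\[
\eps_C=\eps_0+T^{-\kappa/(2\kappa+1)},\qquad
\eps_S=\eps_0+\sqrt p\,N^{-\xi/(2\xi+1)},\qquad
\eps_{\rm poly}=\min\{\eps_C,\eps_S\}.
\]
Both estimators in this section use Algorithm~\ref{alg:clip}. Its clipping step adapts the spectral truncation of \cite{minsker}, and it limits the effect of any one stall.

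\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{The differences $D_{s,t}$, an accuracy $\eps$, a batch size $b$, and sets $\cU_\ell$}
Form $J=\lceil1/\eps\rceil$ groups.\;
In each group, compute the matrix \eqref{eq:S} with $d=p$.\;
Clip the eigenvalues of each matrix to $[-2\Lambda,2\Lambda]$.\;
\KwOut{The average of the $J$ clipped matrices}
\caption{Clip and average}\label{alg:clip}
\end{algorithm}

The \emph{clipped estimator} $\hat\Sigma_C$ takes $\eps=\eps_C$ and $b=L$, so it involves no sets $\cU_\ell$. It costs $O(Np+Np^2/L+Jp^3)$ operations.

The \emph{screened estimator} $\hat\Sigma_S$ is used when $\xi>2$ and $p\le N^{2/(2\xi+1)}$. It takes $\eps=\eps_S$, and $b$ is the largest power of two not exceeding $\min\{L,N^{1/(2\xi+1)}\}$. Let $R=J\lceil N^{5/8}/J\rceil$ and first form $2R$ groups. Merge $R$ of them evenly into the $J$ groups of Algorithm~\ref{alg:clip}. From each of the other $R$, take the first batch vector $Z_{\ell,1}$. Let $\mathcal R_\ell$ consist of these reference vectors and the $p$ coordinate vectors. For a small $\eta_1>0$, set $\lambda=N^{\eta_1}$ and
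\[
\cU_\ell=\{z\in\R^p:\ |u^Tz|\le\lambda\|u\|\ \text{ for all }u\in\mathcal R_\ell\}.
\]
The exponentially large net is thus replaced by polynomially many directions supplied by the chains. The idea is related to covariance thresholding in sparse principal component analysis \citep{dm}.

\subsubsection{Theoretical results}

\begin{theorem}\label{th:poly}
Let $\alpha\in(0,1)$.

(a) For $r<\infty$, $\ \sup_{\cP_r}\Pr\big(\|\hat\Sigma_C-\Sigma\|>C_\alpha\eps_C\log(2p)\big)\le\alpha$.

(b) For $r=\infty$ and each $\eta>0$, there is a polynomial-time estimator $\hat\Sigma$, equal to $\hat\Sigma_C$ or $\hat\Sigma_S$, with
$\sup_{\cP_\infty}\Pr\big(\|\hat\Sigma-\Sigma\|>C_{\alpha,\eta}N^\eta\eps_{\rm poly}\big)\le\alpha$.
\end{theorem}

If $\xi\ge2\kappa$, then $\eps_C\le2\eps_0$, so the clipped estimator is minimax up to the factor $\log(2p)$.

\subsubsection{Limits of fast implementation}

When $\xi<2\kappa$, the rate $\eps_{\rm poly}$ can exceed $\eps_*$ by a power of $N$. We show that this loss is unavoidable under the bipartite planted clique conjecture \citep[see][]{bb}. As usual in such reductions, algorithms may use real arithmetic and draw uniform and Gaussian variables.

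\begin{ass}\label{ass:bpc}
Let $d_1,d_2\to\infty$, each bounded by a fixed power of the other, and let $k_i=o(\sqrt{d_i})$. Under $H_0$, a $d_1\times d_2$ matrix consists of independent fair bits. Under $H_1$, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has lower limit at least $1$.
\end{ass}

\begin{theorem}\label{th:hard}
Let Assumption~\ref{ass:bpc} hold and let $r\le\infty$. Consider a sequence of triples $(m,n,p)$ with $N\to\infty$ and $N^{a_0}\le p\le N$ for some $a_0>0$. For every $\eta>0$, no randomized polynomial-time estimator satisfies
\[
\sup_{\cP_r}\Pr\left(\|\hat\Sigma-\Sigma\|>N^{-\eta}\eps_{\rm poly}\right)\le1/10
\]
for all sufficiently late terms of the sequence.
\end{theorem}

Planted clique reductions of this kind go back to \cite{br} and \cite{mw}. Our proof uses the Gaussianization of \cite{mw} and a form of the reflection cloning of \cite{bbh}. It then embeds the result in a stationary, polynomially ergodic chain.

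\begin{remark}
Under Assumption~\ref{ass:bpc}, Theorems~\ref{th:poly} and~\ref{th:hard} determine the polynomial-time exponent for sub-Gaussian output whenever $p$ grows polynomially. Further, $\eps_C\le\eps_S$ exactly when
\[
p\ge N^\theta,\qquad\theta=\frac{2(\xi-\kappa)}{2\xi+1}<1.
\]
In this range, the clipped estimator has the best polynomial-time exponent for finite $r$ as well.
\end{remark}

\section{Effective sample size}\label{sec:ess}

The multivariate effective sample size of \cite{vfj19} is $N(\det\Upsilon(0)/\det\Sigma)^{1/p}$. Suppose that $\Sigma\succeq\sigma_0I$ and $\|\hat\Sigma-\Sigma\|\le\delta\sigma_0$ with $\delta<1$. Then $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$, and so
\[
\left|\left(\frac{\det\hat\Sigma}{\det\Sigma}\right)^{1/p}-1\right|\le\delta
\qquad\text{and}\qquad
\sup_{v\ne0}\left|\frac{v^T\hat\Sigma v}{v^T\Sigma v}-1\right|\le\delta.
\]
Our upper bounds therefore control the long-run factor in the effective sample size. They also control the estimated Monte Carlo variance of all linear combinations at once.

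\section{Examples}\label{sec:examples}

Two families of chains give all our lower bounds. In both, $X_t=(H_t,e_t)$ and $g(X_t)=H_t+e_t$, where the $e_t$ are independent $N(0,I_p)$ vectors, independent of $H$. Multiplying $g$ by a fixed constant gives the moment bound in Assumption~\ref{ass:class}. We suppress that constant.

\subsection{Refresh chains}\label{ex:refresh}

Let $\ell\ge1$ and $\rho=1-1/\ell$. Let $\pi$ be a centered law on $\R^p$ with mass $q$ away from $0$. At each step, $H_t$ is redrawn from $\pi$ with probability $1/\ell$ and is otherwise unchanged. The chain is reversible, and
\begin{equation}\label{eq:refresh}
\Sigma=I+(2\ell-1)\Cov_\pi(H).
\end{equation}
After $k$ steps, the total variation distance to $F$ is at most $q\rho^k$ from $H=0$, and at most $\rho^k$ from any state. Since $\rho^kk^\xi\le C\ell^\xi$, we may take $\E_FM\le Cq\ell^\xi$. Fix $c_1\le1/16$ such that this is at most $K$ whenever $q\le c_1\ell^{-\xi}$. The moment condition then holds if a nonzero draw from $\pi$ is $\ell^{\xi/r}$ times a vector with uniformly sub-Gaussian projections.

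Large stalls that are seen too rarely give the term $T^{-\kappa/(\xi+1)}$ in $\eps_*$. Faint shifts along an unknown direction give $T^{-\xi/(2\xi+1)}$. Shifts of intermediate size give the computational barrier.

\subsection{Episodes longer than the run}\label{ex:long}

From an idle state with $H=0$, start an episode with probability $\gamma=c_2n^{-\xi-1}$. During an episode, $H=\pm n^{\xi/r}(1,0,\dots,0)^T$, with one fair sign. After $\Theta$ steps the chain returns to the idle state. The remaining duration is included in the state. We take either $\Theta=2n$, or $\Theta$ uniform on $\{n,3n\}$.

In both cases the idle state has stationary mass $\pi_0=(1+2n\gamma)^{-1}$, and remaining duration $j$ has mass $\pi_0\gamma\Pr(\Theta\ge j)$. For small $c_2$, the chain is idle after $3n$ steps with probability at least $1/2$, from every state. Its distance to $F$ after $k$ steps is thus at most $2^{-\lfloor k/(3n)\rfloor}$, with an extra factor $1-\pi_0$ when it starts idle. Hence $\E_FM\le Cn^{\xi+1}\gamma\le K$ for small $c_2$. The moment condition holds because $1-\pi_0\le2c_2n^{-\xi}$. Summing the autocovariances gives
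\begin{equation}\label{eq:long}
\Sigma^{11}=1+n^{2\xi/r}\pi_0\gamma\,\E\Theta^2.
\end{equation}
These two chains give the term $n^{-\kappa}$, which no number of parallel runs can reduce.

\section{Discussion}\label{sec:discussion}

Under polynomial ergodicity with dimension-free constants, the total simulation effort needed to estimate $\Sigma$ is linear in the dimension. G-SV can miss this because one long stall creates a large eigenvalue. Clipping within groups of output removes that effect at modest cost. Under Assumption~\ref{ass:bpc}, the clipped estimator also has the best polynomial-time exponent once $p\ge N^\theta$.

Some questions remain. For finite $r$, our polynomial-time bounds need not match when $\xi<2\kappa$ and $p<N^\theta$. Our estimators use $\xi$, $r$ and $K$, and we have not studied data-driven tuning or numerical performance. Finally, the lower bounds concern estimators based on the recorded output. They do not cover methods that also use the transition kernel or the target density.

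\appendix
\section{Theoretical results}

\subsection{Preliminaries}

We write $x\lesssim y$ for $x\le Cy$. In this subsection $r<\infty$. Let
\[
\nu=\min\left\{\frac{(\xi+1)r}{\xi+r},\frac{4\xi+2}{\xi+1}\right\}.
\]
Direct calculation gives $2<\nu<\min\{4,r\}$ and
\begin{equation}\label{eq:nu}
1-\frac2\nu=\min\left\{\frac\kappa{\xi+1},\frac\xi{2\xi+1}\right\},\qquad
\xi\left(1-\frac\nu r\right)\ge\nu-1,\qquad 4-\nu\ge\frac2{\xi+1}.
\end{equation}
For $\eps\ge\eps_*$, we have $L\le\min\{n,T^{1/(\xi+1)}\}/400$. Hence $LB\le T^{1/\nu}$ and
\begin{equation}\label{eq:LB}
L^{-\kappa}\lesssim\eps,\qquad (LB)^{4-\nu}\le T\cdot T^{-2(1-2/\nu)}\le T\eps^2.
\end{equation}
All our estimators have norm at most $2\Lambda$. In proving upper bounds we may therefore assume that $\eps$ is below a constant depending on $\alpha$ (and on $\eta$, where it appears). Since $\eps\ge T^{-1/2}$, both $T$ and $N$ are then large.

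A stationary chain has $\beta$-mixing coefficients $\int\|P^k(x,\cdot)-F\|_{TV}F(dx)$, and these coefficients are subadditive over independent pairs \citep{bradley}. The differences therefore satisfy $\beta(k)\le2Kk^{-\xi}$, and also $\|v^TD_t\|_r\le\sqrt2K$. We use three published results.

\emph{Coupling} \citep{berbee,rio}. Let $G_1,G_2,\dots$ be random elements of standard Borel spaces. Suppose that the $\beta$-coefficient between $G_j$ and $(G_1,\dots,G_{j-1})$ is at most $a$ for each $j$. On an extended space there are independent $G_j^*$, with the same laws as the $G_j$, such that $G_1^*=G_1$ and $\Pr(G_j^*\ne G_j)\le a$.

\emph{Fuk--Nagaev inequality} \citep[Theorem~6.2 and (6.19a)]{rio}. Let $y_t$ be a centered stationary real sequence with $\|y_t\|_r\lesssim1$ and strong mixing coefficients $\lesssim k^{-\xi}$, where $\kappa>0$. Taking the free parameter in that inequality to be $16$,
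\[
\Pr(|y_1+\dots+y_\ell|>x)\lesssim(x/\sqrt\ell)^{-16}+\ell x^{-(\xi+1)r/(\xi+r)}.
\]

\emph{Matrix Bernstein inequality} \citep[Theorem~6.1.1]{tropp}. For independent centered symmetric $p\times p$ matrices with $\|A_j\|\le a$,
\[
\E\Big\|\sum_jA_j\Big\|\le\Big(2\Big\|\sum_j\E A_j^2\Big\|\log(2p)\Big)^{1/2}+\frac a3\log(2p).
\]

Since $m'\ge m/3$, each of the $J$ groups consists of independent stationary segments of a common length at least $\min\{n,\lfloor N/(12J)\rfloor\}$. Its total length is at least $\lfloor N/(12J)\rfloor$. Kept pieces from one sequence are separated by discarded pieces of the same length. The groups can therefore be coupled with independent and identically distributed copies so that
\begin{equation}\label{eq:groups}
\Pr(\text{a given group differs from its copy})\lesssim(J/N)^\xi.
\end{equation}

For a random variable $U\ge0$, let $Q_U$ be its decreasing quantile function, extended by zero beyond $1$. Put
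\[
\mathcal I(U;a)=\int_0^aQ_U(u)\,du=\sup\{\E[U\one_A]:\Pr(A)\le a\},
\]
where $A$ may belong to an extension of the probability space. This quantity is subadditive in $U$. Also $Q_U(u)\le\mathcal I(U;u)/u$, and the Hardy--Littlewood inequality gives $\mathcal I(UV;a)\le\int_0^aQ_UQ_V$.

Let $W,W'$ be identically distributed random vectors with $\beta$-coefficient at most $a$. Couple $W'$ with a copy independent of $W$, and apply Cauchy--Schwarz on the event that they differ. This gives
\begin{equation}\label{eq:cov}
\left|\E[W^TW']-\|\E W\|^2\right|\le2\,\mathcal I(\|W\|^2;a).
\end{equation}
By H\"older's inequality, it follows that $|v^T\Upsilon(k)v|\lesssim|k|^{-\kappa-1}$ for unit $v$ and $k\ne0$. In particular, $\Lambda$ exists.

Truncation preserves symmetry, so a batch vector $Z_\ell=Z_{\ell,1}$ is centered. For unit $v$ and $x\ge1$, the Fuk--Nagaev inequality yields
\begin{equation}\label{eq:tail}
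\Pr(|v^TZ_\ell|>x)\lesssim x^{-16}+\ell(x\sqrt\ell)^{-\nu}.
\end{equation}

\begin{lemma}\label{lem:S}
Consider independent stationary segments of a common length at least $8L$, and of total length $N'$. Let the sets $\cU_\ell$ be deterministic, and put $\vartheta_\ell=\Pr(Z_\ell\notin\cU_\ell)$. Let $\Sigma_d$ be the long-run covariance of the $d$-dimensional input before truncation. With suprema over unit vectors in $\R^d$,
\begin{align}
\|\E S-\Sigma_d\|&\lesssim\eps+\sum_\ell\sup_v\mathcal I\left((v^TZ_\ell)^2\one\{Z_\ell\in\cU_\ell\};\,2K\ell^{-\xi}\right),\label{eq:bias}\\
\sup_v\left(\E\|(S-\E S)v\|^2\right)^{1/2}&\lesssim\sqrt{\frac d{N'}}\left\{\sqrt b+\sum_\ell\left(\ell\vartheta_\ell^{3/4}\right)^{1/2}+\eps\sqrt T\right\}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
\emph{Bias.} Let $\tilde\Upsilon(k)$ be the symmetric part of the autocovariance after truncation. Then
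\[
c_\ell(j):=\E[Z_{\ell,i}\circ Z_{\ell,i+j}]=\sum_k(1-|k/\ell-j|)_+\tilde\Upsilon(k).
\]
Let $w(x)=\min\{1,(2-|x|)_+\}$ and $\Psi_\ell=\sum_kw(k/\ell)\tilde\Upsilon(k)$. Comparing piecewise linear weights at the integers shows that
\[
\Psi_\ell=c_\ell(0)+2c_\ell(1),\qquad \Psi_{2\ell}-\Psi_\ell=2c_\ell(2)+c_\ell(3).
\]
Thus \eqref{eq:S} would have mean $\Psi_L$ if no pairs were discarded.

By Jensen's inequality, the norm of an input observation divided by $\sqrt d$ has bounded $r$th moment. It is therefore truncated with probability $\lesssim B^{-r}=L^{-\xi}$. By H\"older's inequality, truncation changes each autocovariance by $\lesssim L^{-\kappa-1}$ in norm. Hence
\[
\|\Psi_L-\Sigma_d\|\lesssim L\cdot L^{-\kappa-1}+\sum_{k>L}k^{-\kappa-1}\lesssim\eps.
\]
A discarded term is $f(Z_{\ell,i})\circ f(Z_{\ell,i+j})$, where $f(z)=z\one\{z\in\cU_\ell\}$ and $j\ge2$. Symmetry gives $\E f(Z_\ell)=0$, and the two batches are at least $\ell$ steps apart. Now \eqref{eq:cov} proves \eqref{eq:bias}.

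\emph{Variance.} Consider one of the averages in \eqref{eq:S}, with batch size $\ell$. Let $W_i$ be its $i$th summand multiplied by $v/\sqrt d$. Then $\|W_i\|^2\lesssim UV\one_E$, where
\[
U=\sum_{j=0}^3(v^TZ_{\ell,i+j})^2,\qquad V=\frac1d\sum_{j=0}^3\|Z_{\ell,i+j}\|^2\le4\ell B^2.
\]
For the first average, $E$ is the whole space. For the others, $E$ is the event that one of the four batches lies outside $\cU_\ell$, so $\Pr(E)\le4\vartheta_\ell$.

Put $h(u)=\ell^{2/\nu-1}u^{-2/\nu}$. By \eqref{eq:tail} and $\|v^TZ_\ell\|_r\lesssim\sqrt\ell$, for $0<u\le1$,
\[
u^{-1}\mathcal I\left((v^TZ_\ell)^2;u\right)\lesssim\min\{u^{-1/8}+h(u),\ \ell u^{-2/r}\}.
\]
This holds for every unit $v$, including the coordinate vectors. By subadditivity, the same bound holds for $Q_U(u)$ and $Q_V(u)$. Separating the cases $h(u)\le u^{-1/8}$ and $h(u)>u^{-1/8}$ gives
\[
Q_U(u)Q_V(u)\lesssim u^{-1/4}+h(u)\min\{h(u),\ell B^2\}.
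\]
Split the integral of the last term where $h(u)=\ell B^2$. Since $2<\nu<4$, its integral over $(0,\infty)$ is $\lesssim\ell^{3-\nu}B^{4-\nu}$. Therefore
\[
\E\|W_i\|^2\lesssim\Pr(E)^{3/4}+\ell^{3-\nu}B^{4-\nu}.
\]
This also bounds the covariances at lags up to $4$. For larger lags, use
\[
Q_U(u)Q_V(u)\lesssim\ell^2u^{-2/r}\min\{u^{-2/r},B^2\}\le\ell^2B^{4-\nu}u^{-\nu/r}.
\]
By \eqref{eq:cov} and \eqref{eq:nu}, for $j\ge5$,
\[
\left|\E[W_i^TW_{i+j}]-\|\E W_i\|^2\right|\lesssim\ell^2B^{4-\nu}\{(j-4)\ell\}^{-(\nu-1)}.
\]
The sum over $j$ is again $\lesssim\ell^{3-\nu}B^{4-\nu}$. There are at least $N'/(2\ell)$ summands, and so
\[
\E\Big\|\ave_i(W_i-\E W_i)\Big\|^2\lesssim\frac{\ell\Pr(E)^{3/4}+(\ell B)^{4-\nu}}{N'}.
\]
Minkowski's inequality, a geometric sum over $\ell$, and \eqref{eq:LB} give \eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}(a)}

With $J=4p$, segments have length at least $8L$, and $N'\gtrsim T$. Apply Lemma~\ref{lem:S} with $d=1$. The sum in \eqref{eq:bias} is $\lesssim\sum_\ell\ell^{1-\xi}/b\lesssim b^{-\xi}\lesssim\eps$. By \eqref{eq:tail}, $\vartheta_\ell\lesssim(b/\ell)^8+\ell^{1-\nu}b^{\nu/2}$. Consequently,
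\[
\ell\vartheta_\ell^{3/4}\le\ell\vartheta_\ell^{1/2}\lesssim\frac{b^4}{\ell^3}+\left(\frac{b^{\nu/2}}\ell\right)^{1/2}\left(\ell^{4-\nu}\right)^{1/2}\lesssim\frac{b^2}\ell+\ell^{4-\nu}.
\]
Also $b\le\eps^{-1/\xi}\le T\eps^2$. The expression in braces in \eqref{eq:var} is therefore $\lesssim\eps\sqrt T$. For each unit $v\in\R^p$, the statistic $S(v)$ computed from one group thus satisfies
\[
\E\{S(v)-v^T\Sigma v\}^2\lesssim\eps^2.
\]
Choose $C'_\alpha$ so that its error exceeds $C'_\alpha\eps$ with probability at most $\alpha/288$. Among the $4p$ independent copies, the probability that at least $p$ have such an error for some common $v\in\mathcal V$ is at most
\[
9^p\,2^{4p}(\alpha/288)^p\le\alpha/2.
\]
By \eqref{eq:groups} and Markov's inequality, at least $p$ groups differ from their copies with probability $\lesssim T^{-\xi}$. We may assume that this is at most $\alpha/2$.

Outside these two events, every median has error at most $C'_\alpha\eps$. For symmetric $A$, $\|A\|\le2\max_{v\in\mathcal V}|v^TAv|$. Since $\Sigma$ is feasible in the definition of $\hat\Sigma_*$, we obtain $\|\hat\Sigma_*-\Sigma\|\le4C'_\alpha\eps$.

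Sub-Gaussian output satisfies Assumption~\ref{ass:class} for every finite $r$, with a larger $K$. Replacing $\kappa=\xi-1$ by $\xi-1-2\xi/r$ multiplies each of $\eps_*$, $\eps_C$ and $\eps_S$ by at most $N^{2\xi/r}$. Taking $r$ large proves the last claim. \qed

\subsection{Proof of Theorem~\ref{th:minimax}(b)}

Suppose a null model and a mixture of alternatives give output laws within total variation distance $1/2$. Suppose also that the matrix $\Sigma$ of each alternative is at distance at least $\Delta$ from that of the null. Then every estimator has error at least $\Delta/2$ with probability at least $1/4$ under one of the models. We give such a construction for each term of $\eps_*$.

Let $v,v'$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. The variable $v^Tv'$ is sub-Gaussian with variance parameter $1/p$, so
\begin{equation}\label{eq:overlap}
\E\exp\{t(v^Tv')^2\}\le(1-2t/p)^{-1/2}<1.16\qquad(0\le t\le p/8).
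\end{equation}
A $\chi^2$ divergence below $0.16$ implies total variation distance below $1/5$.

\emph{The term $n^{-\kappa}$.} Use the two chains of Section~\ref{ex:long}. They give the same stationary mass to the idle state and to each remaining duration below $n$. They therefore give the same total mass to durations of at least $n$. An episode that starts during the run lasts to its end. The output laws are thus identical. By \eqref{eq:long}, the values of $\Sigma^{11}$ differ by $n^{2\xi/r}\pi_0\gamma n^2\gtrsim n^{-\kappa}$.

\emph{The term $T^{-\kappa/(\xi+1)}$.} Let $\ell=T^{1/(\xi+1)}$. We may assume $\ell\le n$, since otherwise the previous term is larger. Use a refresh chain with $q=c_1\ell^{-\xi}$. A nonzero draw is $\ell^{\xi/r}$ times a $N(0,I)$ vector under the null, and $\ell^{\xi/r}$ times a $N(0,I+vv^T/2)$ vector under alternative $v$. By \eqref{eq:refresh}, the separation is $\gtrsim\ell^{-\kappa}$.

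Reveal the refresh times, all draws from $\pi$, and the noise. Only the values of the nonzero draws carry information. Their number $k$ has mean at most $q(m+N/\ell)\le2c_1p$, so $\Pr(k>p/2)\le1/4$. Given $k\le p/2$, Gaussian integration yields
\[
1+\chi^2=\E\{1-(v^Tv')^2/4\}^{-k/2}\le\E\exp\{k(v^Tv')^2/4\}.
\]
By \eqref{eq:overlap}, the total variation distance is at most $1/4+1/5$.

\emph{The term $T^{-\xi/(2\xi+1)}$.} Let $\ell=T^{1/(2\xi+1)}$ and $q=c_1\ell^{-\xi}$. Under the null, $H=0$. Under alternative $v$, let $H_t=\omega_tv/\sqrt{2\ell}$, where $\omega_t$ is a refresh chain on $\{-1,0,1\}$ with stationary masses $q/2,1-q,q/2$. The separation is at least $q/2$. With $\omega'$ an independent copy of $\omega$,
\[
1+\chi^2=\E\left[\varphi\left(\frac{v^Tv'}{2\ell}\right)^m\right],\qquad
\varphi(x)=\E\exp\Big(x\sum_{t=1}^n\omega_t\omega'_t\Big).
\]
We bound $\varphi$ for $|x|\le1/(2\ell)$ by the comparison method of \cite{lp}.

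Let $\mathsf P$ be the kernel of $(\omega,\omega')$, let $\Pi$ be the projection onto constants in its stationary $L^2$ space, and let $f=\omega\omega'$. The eigenvalues of $\mathsf P$ are $1,\rho,\rho^2$, so $\Pi\preceq\mathsf P\preceq\rho I+(1-\rho)\Pi$. Put $A=e^{xf/2}\mathsf Pe^{xf/2}$. The lower comparison gives $\E e^{xf}\le\|A\|$, and hence
\[
\varphi(x)=\langle e^{xf/2},A^{n-1}e^{xf/2}\rangle\le\|A\|^n.
\]
The upper comparison bounds $A$ by a diagonal operator plus one of rank one. For $y\ge0$, it gives $\|A\|\le1+y$ provided that
\[
\E\frac{(1-\rho)e^{xf}}{1+y-\rho e^{xf}}=\E\frac1{1+\ell\{(1+y)e^{-xf}-1\}}\le1.
\]
The last denominator is at least $1-\ell xf>0$. Since $f=\pm1$ with probability $q^2/2$ each, the expectation is at most
\[
\frac{1-q^2}{1+\ell y}+\frac{q^2}{1-\ell^2x^2}.
\]
This is at most $1$ for $y=8q^2\ell x^2$. Thus $\varphi(x)\le\exp(8nq^2\ell x^2)$, and
$1+\chi^2\le\E\exp\{2c_1^2p(v^Tv')^2\}$. Now \eqref{eq:overlap} completes the proof. \qed

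\subsection{Proof of Theorem~\ref{th:gsv}}

Use a refresh chain with $\ell=N^{1/(\xi+1)}$, $q=c_1\ell^{-\xi}$, and nonzero draws $\ell^{\xi/r}\zeta$, where $\zeta\sim N(0,I)$. Consider the event that the whole output contains exactly one nonzero draw, and that it is held for $t\ge\ell$ steps. The expected number of nonzero draws is at most $2c_1$. Summing over starting times $2,\dots,\lfloor n/2\rfloor+1$ shows that the event has probability at least
\[
m\lfloor n/2\rfloor(q/\ell)\rho^\ell(1-2c_1)\ge c.
\]

For a real array $y$ with global mean $\bar{\bar y}$, define the seminorm $\mathcal N$ by
\[
\mathcal N(y)^2=\frac1{Nb}\sum_{s=1}^m\sum_{\mathcal W}\Big\{\sum_{j\in\mathcal W\cap[1,n]}(y_{s,j}-\bar{\bar y})\Big\}^2,
\]
where $\mathcal W$ ranges over all intervals of $b$ consecutive integers. Then $u^T\hat\Sigma_Gu=\mathcal N(u^TY)^2$.

Let $y$ be the indicator of the stall, and put $t_-=\min\{t,b\}$ and $t_+=\max\{t,b\}$. The number of windows meeting the stall in at least $3t_-/4$ points is $t+b+1-2\lceil3t_-/4\rceil\ge t_+/3$. In each window, centering subtracts at most $bt/N\le t_-/2$, because $m\ge2$. Therefore
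\[
\mathcal N(y)^2\ge\frac{t_+t_-^2}{48Nb}\ge\frac\ell{48N}.
\]
Take $u=\zeta/\|\zeta\|$, which is independent of the noise. Then $\E\,\mathcal N(u^Te)^2\le1$. With conditional probability at least $c$, both $\mathcal N(u^Te)\le2$ and $\|\zeta\|^2\ge p/2$. In that case,
\[
\|\hat\Sigma_G\|^{1/2}\ge\left(\frac{p\,\ell^{1+2\xi/r}}{96N}\right)^{1/2}-2.
\]
Finally, $\ell^{1+2\xi/r}/N=N^{-(\kappa+1)/(\xi+1)}$ and $\|\Sigma\|\le C$. \qed

\subsection{Proof of Theorem~\ref{th:poly}}

\begin{lemma}\label{lem:clip}
Let $S_1,\dots,S_J$ be independent copies of a symmetric random matrix $S$. Suppose that $\|\Sigma\|\le\Lambda$ and $\E\|(S-\Sigma)v\|^2\le\sigma^2$ for all unit $v$. Let $S^c$ denote $S$ with its eigenvalues clipped to $[-2\Lambda,2\Lambda]$. Then
\[
\E\Big\|\frac1J\sum_jS_j^c-\Sigma\Big\|\lesssim\|\E S-\Sigma\|+\frac{\sigma^2}\Lambda+\sigma\sqrt{\frac{\log(2p)}J}+\frac{\Lambda\log(2p)}J.
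\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues outside $[-2\Lambda,2\Lambda]$. Put $a^2=\sup_{\|v\|=1}\E\|S\Pi v\|^2$, which is finite. We have
\[
S\Pi v=\Pi(S-\Sigma)v+\Pi\Sigma v,\qquad\|\Pi\Sigma v\|\le\|S\Pi\Sigma v\|/(2\Lambda).
\]
The vector $\Sigma v$ is deterministic and has norm at most $\Lambda$. Hence $a\le\sigma+a/2$, so $a\le2\sigma$. Diagonalizing $S$ gives
\[
\|(S-S^c)v\|\le\|S\Pi v\|,\qquad|v^T(S-S^c)v|\le\|S\Pi v\|^2/(2\Lambda).
\]
It follows that $\|\E S^c-\E S\|\le2\sigma^2/\Lambda$ and $\|\E(S^c-\E S^c)^2\|\le9\sigma^2$. Apply the matrix Bernstein inequality, using $\|S^c-\E S^c\|\le4\Lambda$.
\end{proof}

\begin{proof}[Proof of part (a)]
Here $J\le2\sqrt T$, so segments have length at least $8L$. By \eqref{eq:groups}, all groups equal their independent copies except with probability $\lesssim T^{(1-\xi)/2}$. We may assume that this is at most $\alpha/2$.

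Since $b=L\le\eps^{-1/\kappa}\le T\eps^2$ and $N'\gtrsim N/J$, Lemma~\ref{lem:S} gives
\[
\|\E S-\Sigma\|\lesssim\eps,\qquad\E\|(S-\E S)v\|^2\lesssim J\eps^2\lesssim\eps.
\]
Lemma~\ref{lem:clip}, with $\sigma^2\lesssim\eps$, bounds the expected error for the copies by $C\eps\log(2p)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix a large finite $r$. As noted above, this changes the rates by a factor of at most $N^{2\xi/r}$. If $\xi\le2$ or $p>N^{2/(2\xi+1)}$, the sub-Gaussian rates satisfy $\eps_C\le2\eps_{\rm poly}$, and part (a) suffices. In the remaining case we use $\hat\Sigma_S$. Constants may now depend on $r$ and $\eta_1$.

We have $R\le3N^{5/8}$ and $L\le N^{1/3}$, so segments have length at least $8L$ for large $N$. By \eqref{eq:groups}, all $2R$ groups equal their independent copies except with probability $\lesssim R(R/N)^\xi\lesssim N^{-1/8}$. Work with these copies and condition on the reference groups. The sets $\cU_\ell$ are then deterministic.

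\emph{Few batches lie outside $\cU_\ell$.} Cut a batch into at most $w=\lceil\sqrt\ell\rceil$ pieces of length $w$, with the last possibly shorter. Couple the odd pieces with independent copies, and do the same for the even pieces. Outside an event of probability $\lesssim w^{1-\xi}$, this writes $Z_\ell=G'+G''$, where each term is a sum of independent centered vectors. The exceptional event does not depend on a direction.

For a unit vector $u$, the summands of $u^TG'$ have total variance $\lesssim1$ by \eqref{eq:cov}. Each has $k$th absolute moment at most $C_k$, since the output is sub-Gaussian and $w/\sqrt\ell\le2$. Rosenthal's inequality gives $\E|u^TG'|^k\le C_kN$, and the same holds for $G''$. Take $k\ge(\xi+2)/\eta_1$ and use a union bound over the $p+R\lesssim N$ directions. Uniformly in the reference vectors,
\[
\vartheta_\ell\lesssim\ell^{-(\xi-1)/2}+N^2\lambda^{-k}\lesssim\ell^{-(\xi-1)/2}.
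\]
For $\xi>2$ we have $(11-3\xi)/8\le2/(\xi+1)$, so \eqref{eq:nu} gives $\ell\vartheta_\ell^{3/4}\lesssim\ell^{4-\nu}$. Also $b\le N^{1/(2\xi+1)}\le T\eps^2$. By \eqref{eq:var} and \eqref{eq:LB}, $\E\|(S-\E S)v\|^2\lesssim J\eps^2\lesssim\eps$.

\emph{The discarded pairs have small mean.} Let $\delta=N^{-3/5}$ and
\[
\cU_\ell^+=\left\{z\in\cU_\ell:\ \Pr\left(|z^TZ_\ell|>\lambda\|Z_\ell\|\right)>\delta\right\}.
\]
The reference vectors are $R$ independent copies of $Z_\ell$. Any fixed $z$ therefore belongs to $\cU_\ell^+$ with probability at most $(1-\delta)^R\le\exp(-N^{1/40})$. By Fubini's theorem and Markov's inequality, with probability tending to one the reference vectors satisfy $\Pr(Z_\ell\in\cU_\ell^+)\le\delta$ for every $\ell$. Fix such reference vectors.

Let $A$ be any event, and put $A'=A\cap\{Z_\ell\in\cU_\ell\setminus\cU_\ell^+\}$. The matrix $\E[Z_\ell Z_\ell^T\one_{A'}]$ has the same norm as the integral operator on $L^2(A')$ with kernel $Z_\ell(\omega)^TZ_\ell(\omega')$. Every point of $\cU_\ell$ has norm at most $\lambda\sqrt p$. Schur's test thus gives
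\[
\left\|\E[Z_\ell Z_\ell^T\one_{A'}]\right\|\le\sup_{z\in\cU_\ell\setminus\cU_\ell^+}\E\left[|z^TZ_\ell|\one_{A'}\right]\le\lambda^2\sqrt p\,\Pr(A)+\lambda^2p\,\delta.
\]
The set $\cU_\ell^+$ contributes at most another $\lambda^2p\,\delta$.

If $b=L$, the sum in \eqref{eq:bias} is empty. Otherwise $b\gtrsim N^{1/(2\xi+1)}$, and
\[
\|\E S-\Sigma\|\lesssim\eps+\lambda^2\left(\sqrt p\,b^{-\xi}+p\,\delta\log N\right)\lesssim\lambda^2\eps\log N.
\]
In the last step, $p\,\delta\le\sqrt pN^{-\xi/(2\xi+1)}$ because $\sqrt p\le N^{1/(2\xi+1)}$ and $(\xi+1)/(2\xi+1)\le3/5$.

We may assume $\lambda^2\eps\log N\le1$, since otherwise the boundedness of the estimator suffices. Lemma~\ref{lem:clip} then bounds the conditional expected error by $C\lambda^2\eps\log^2N$. Choose $r$ and $\eta_1$ with $2\xi/r+2\eta_1<\eta$, and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

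It suffices to rule out error $N^{-4\eta}\eps_{\rm poly}$ for each $0<\eta<\min\{a_0/2,1/3\}$. Suppose an estimator attains this error. Set
\[
\ell=\min\{N^{1/(2\xi+1)},T^{1/(2\kappa+1)}\},\qquad N_\ell=N/\ell,\qquad\Delta=\sqrt{p/N_\ell}.
\]
Then $\eps_{\rm poly}=\eps_0+\Delta$ and $\Delta\le\ell^{-\kappa}$. By Theorem~\ref{th:minimax}(b), which also covers randomized estimators, we must eventually have $\eps_0\le\Delta$. In particular, $n\ge\ell$.

Let $h$ be the largest power of two not exceeding $\ell^{-\xi}\sqrt{N_\ell}$. It exists because $\ell^{2\xi+1}\le N$. Consider the problem in Assumption~\ref{ass:bpc} with
\[
d_1=h\lceil N^\eta N_\ell/h\rceil,\qquad d_2=p,\qquad
k_1=\lceil N^{-\eta}\sqrt{N_\ell}\rceil,\qquad k_2=\lceil N^{-\eta}\sqrt p\rceil.
\]
These parameters meet its conditions. We convert the binary matrix into MCMC output in three steps.

\emph{Step 1: Gaussian entries.} Let $\mu=1/\log N$, and let $\phi$ be the standard normal density. Replace each one by a $N(\mu,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$, using rejection sampling with at most $N$ trials. The negative part of $2\phi-\phi(\cdot-\mu)$ has mass at most $\exp(-c\log^2N)$. Up to total variation error $o(1)$, the result is a standard Gaussian matrix under $H_0$. Under $H_1$, each planted row has the additional mean $\mu\sqrt{k_2}\,v$, for one unit vector $v$.

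\emph{Step 2: independent rare shifts.} Divide the rows into blocks of size $h$, and multiply each block by an orthogonal Hadamard matrix. The law of the noise is unchanged. Under $H_1$, row $i$ now has mean $x_i\mu\sqrt{k_2/h}\,v$, where the $x_i$ are integers and $\sum_ix_i^2=k_1h$. Put
\[
q'=k_1h/d_1\le2N^{-2\eta}\ell^{-\xi},\qquad j_0=\lceil1/\eta\rceil.
\]
Some block contains at least $j_0$ planted rows with probability at most $d_1(q')^{j_0}=o(1)$. Condition on a planted submatrix for which this does not happen, so that $|x_i|\le j_0$ for all $i$.

Sample $\lceil4N_\ell\rceil$ rows without replacement and multiply them by independent fair signs. For an urn with $d_1$ balls of at most $j$ types, $k$ draws with and without replacement differ in total variation by at most $2jk/d_1$ \citep[Theorem~4]{df}. Here this bound is $O(N^{-\eta})$. Up to that error, the signed coefficients are independent draws $x$ from a symmetric law with
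\[
|x|\le j_0,\qquad\Pr(x\ne0)\le\E x^2=q'.
\]

\emph{Step 3: embedding in time.} Generate refresh times with probability $1/\ell$ in $m$ sequences of length $n$. These cut the sequences into stretches. With probability $1-o(1)$, there are at most $4N_\ell$ stretches, and each has length at most $\ell'=\lceil\ell\log^2N\rceil$. Assign one sampled row $W$ to each stretch. Draw independent $N(0,I)$ vectors $e'_1,\dots,e'_{\ell'}$, with average $\bar e'$, and fill the stretch with an initial part of
\[
W/\sqrt{\ell'}+e'_t-\bar e',\qquad t=1,\dots,\ell'.
\]
If $W\sim N(u,I)$, these vectors are independent $N(u/\sqrt{\ell'},I)$.

\emph{The resulting test.} Up to total variation error $o(1)$, under $H_0$ the output is Gaussian white noise, with $\Sigma=I$. Under $H_1$, it consists of $m$ independent stationary refresh chains with draws $H=xav$, where
\[
a^2=\frac{\mu^2k_2}{h\ell'}\le4N^{-\eta}\ell^{\xi-1}\Delta\le4N^{-\eta}\ell^{2\xi/r}.
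\]
For large $N$, we have $q'\le c_1\ell^{-\xi}$ and $\|H\|\le\ell^{\xi/r}$. By Section~\ref{ex:refresh}, the chain belongs to $\cP_r$. By \eqref{eq:refresh},
\[
\|\Sigma-I\|\ge\ell a^2q'=\frac{\ell\mu^2k_1k_2}{\ell'd_1}\gtrsim\frac{N^{-3\eta}\Delta}{\log^4N}.
\]
Run the estimator, and reject $H_0$ when $\|\hat\Sigma-I\|>N^{-7\eta/2}\Delta$. Since $\eps_{\rm poly}\le2\Delta$, this polynomial-time test has error probabilities summing to at most $1/5+o(1)$. This contradicts Assumption~\ref{ass:bpc}. \qed

\end{document}
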